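\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\Ln}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\fl}[1]{\lfloor#1\rfloor}

\title{Turnpikes in non-Gaussian linear-quadratic control with output feedback and an entropy version of the Hautus test}
\author{Claude}
\date{Autonomous unpublished manuscript}

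\begin{document}
\maketitle

\begin{abstract}
We study the mean-square turnpike property of discrete-time linear-quadratic problems in which the controller sees only a noisy output and the i.i.d.\ noise has an arbitrary law with finite variance. The plant is stabilizable and observable, its system matrix is invertible, and the weights are positive definite. We construct two stationary processes. One is the turnpike for every initial state with a density, the other for every discrete initial state. For Gaussian sensor noise there is a critical noise level, possibly zero or infinite. At and above this level the two processes coincide and are the turnpike for all initial conditions. Below it, for almost every state weight, they have different costs and a Baire generic initial distribution has no stationary turnpike. The main theorem decides between the two cases with no genericity or arithmetic condition on the system matrices: the first occurs if and only if, in every unstable factor of the plant, the disturbance entropy hidden from the sensor is at least the logarithmic volume expansion. This theorem excludes only disturbances that enter an unstable factor through a purely atomic law of infinite entropy. For Gaussian disturbances its condition is the Hautus test.
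\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property if its solutions on a long horizon stay near one reference solution for all but a bounded number of steps, whatever the initial state. In deterministic problems the reference is usually an optimal steady state, and the property is closely tied to strict dissipativity \cite{GG,GM}. For stochastic linear-quadratic problems, a turnpike theorem for expected values was proved in \cite{SWY}. Schie{\ss}l, Ou, Faulwasser, Baumann and Gr\"une \cite{SOFBG} then used a dissipation inequality for random variables to show that optimal solutions follow, in mean square, a stationary process driven by the same noise, and that this process solves a stationary optimization problem. Their theorem holds for every i.i.d.\ noise with finite variance. The notions were carried over to nonlinear problems in \cite{SBFG} and applied to model predictive control in \cite{SMPC}.

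These results assume that the state is measured exactly, whereas most controllers work from noisy outputs. A turnpike result under partial observation is given in \cite{HuWu}. When all data are Gaussian, the long-run behavior of the estimator is that of a Riccati recursion, which is governed by rank conditions of Hautus type \cite{dSGG}. For other noise laws the optimal estimator is nonlinear and in general infinite-dimensional. Stability of this filter for unstable signals has been proved under regularity assumptions on the transition law \cite{GLM}, and for initial distributions that give absolutely continuous output laws \cite{vH}. These hypotheses leave out singular disturbances combined with arbitrary initial states. We ask when one stationary process is the turnpike for all initial conditions under output feedback, and whether the noise law remains as irrelevant as it is in \cite{SOFBG}.

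We answer these questions for stabilizable and observable plants with invertible system matrix and positive definite weights. For arbitrary noise of finite variance, we find two distinguished stationary pairs. Initial states with a density lead to one and discrete initial states to the other, and a common turnpike exists exactly when the two have the same cost (Theorem~\ref{thm:two}). For Gaussian sensor noise of level $\sigma$ there is a threshold $\sigma_c\in[0,\infty]$. A common turnpike exists for $\sigma\ge\sigma_c$. For $\sigma<\sigma_c$ and almost every state weight it does not, and then the average optimal cost fails to converge for a generic initial distribution (Theorems~\ref{thm:baire} and~\ref{thm:threshold}). Improving the sensor can therefore destroy the turnpike property.

Our main result, Theorem~\ref{thm:main}, locates the threshold. It states that $\sigma\ge\sigma_c$ if and only if
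\[
q_\sigma(\Pi)\ \ge\ \log|\det\bar A|\qquad\text{for every unstable factor }\Pi A=\bar A\Pi ,
\]
where $q_\sigma(\Pi)$ is the entropy rate of the forced response of the factor, given the part of the output that is unaffected by the initial state. Multiple inputs and outputs, complex eigenvalues and Jordan blocks are allowed, and there is no exceptional set of matrices. The one additional assumption is that the disturbance enters no unstable factor through a purely atomic law of infinite entropy. For a scalar disturbance that excites all modes of an unstable plant, the test gives $\sigma_c=0$ as soon as the law is not purely atomic. If instead the law is finitely supported and no unstable eigenvalue is a root of a nonzero polynomial whose coefficients are differences of its values, then $\sigma_c>0$, and $\sigma_c$ is finite exactly when the entropy of the disturbance exceeds the sum of $\log|a|$ over the unstable eigenvalues $a$. This sum is the quantity known from the data-rate theorem \cite{NE}.

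Several ideas in the proofs have earlier sources. The dissipation inequality adapts the construction in \cite{SOFBG}. Deducing filter stability from the merging theorem of Blackwell and Dubins \cite{BD} is the method of van Handel \cite{vH}, and entropy arguments for the stability of predictors appear in \cite{RvH}. The splitting of an unstable process into its endpoint and a time-reversed stable part is used in \cite{SM}. The main theorem rests on an entropy formula of the kind studied for self-similar measures. Such formulas were proved under exponential separation by Hochman \cite{Ho} and, for diagonal matrices, by Rapaport \cite{Ra1}. The separation assumption was recently removed on the line in \cite{OAI} and by Kittle and Kogler \cite{KK}; see \cite{Ra2} for diagonal systems. We need a version for an arbitrary expanding matrix, for general digit laws, and conditional on the observations, and we prove it in full. The strategy of Lemmas~\ref{lem:onestep} and~\ref{lem:energy}, which turn entropy at fine scales into local fluctuations of disjoint blocks, is modeled on \cite{KK}.

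Section~\ref{sec:setting} states the problem and collects some tools. Section~\ref{sec:dissi} constructs the two stationary pairs and proves a dissipation inequality, from which Section~\ref{sec:turnpike} derives the turnpike theorems. Section~\ref{sec:opt} identifies the optimal stationary pair and establishes the threshold. Section~\ref{sec:test} proves the entropy test, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists open questions.

\textbf{Notation:} We write $\nrm{\cdot}$ for Euclidean and operator norms, $\nrm{x}_M^2=x^TMx$, and $\fl{\cdot}$ for coordinatewise rounding down. A matrix is \emph{expanding} if all its eigenvalues have modulus greater than one. Shannon entropy, differential entropy and mutual information are $H$, $h$ and $I$, in natural units, with $H=\infty$ for laws that are not purely atomic. The letter $G$ denotes a standard Gaussian vector independent of all other variables. Constants $c$ may change from line to line.

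\section{Setting and preliminary results}\label{sec:setting}

\subsection{Problem formulation}
We consider the system
\begin{equation}\label{eq:sys}
X(k+1)=AX(k)+BU(k)+EW(k),\qquad Y(k)=CX(k)+V(k),\qquad X(0)=X_0,
\end{equation}
with state in $\R^n$ and output in $\R^p$. Throughout, $A$ is invertible, $(A,B)$ is stabilizable and $(A,C)$ is observable. The disturbance $(W(k))_{k\in\mathbb Z}$ and the sensor noise $(V(k))_{k\in\mathbb Z}$ are independent i.i.d.\ sequences with mean zero and finite variance. We set $\Nn_k=\sigma(W(j),V(j):j<k)$, and we enlarge the probability space whenever further independent variables are needed.

An \emph{initial condition} consists of $X_0\in L^2$ and a $\sigma$-algebra $\mathcal I$ of prior information such that $\mathcal P:=\sigma(X_0)\vee\mathcal I\vee\Nn_0$ is independent of the noise at times $k\ge0$. If only $X_0$ is specified, $\mathcal I$ is trivial. A control is \emph{admissible} if each $U(k)$ is in $L^2$ and measurable with respect to $\Y_k:=\mathcal I\vee\sigma(Y(0),\dots,Y(k))$. Given $Q>0$ and $R>0$, the problem is to minimize
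\[
J_N(U)=\sum_{k=0}^{N-1}\ell(X(k),U(k)),\qquad \ell(X,U)=\E\big[\nrm{X}_Q^2+\nrm{U}_R^2\big],
\]
over admissible controls. The infimum is denoted by $J_N^*$. The next definition follows \cite{SOFBG}, except that we include the control and measure near-optimality against $J_N^*$.

\begin{definition}
A \emph{stationary pair} is a solution $(X^s,U^s)$ of the state equation in \eqref{eq:sys} for which $(X^s(k),U^s(k))$ is in $L^2$ with a law independent of $k$. A pair of $L^2$ processes $(X^s,U^s)$ is a \emph{turnpike} for an initial condition if for all $\delta,\varepsilon>0$ the number
\[
\#\big\{k<N:\ \Ln{X(k)-X^s(k)}^2+\Ln{U(k)-U^s(k)}^2>\varepsilon\big\}
\]
is bounded uniformly over all $N$ and all admissible $U$ with $J_N(U)\le J_N^*+\delta$.
\end{definition}

As in \cite[Section~4]{SOFBG}, this property implies the corresponding statements for paths in probability, for distributions and for the first two moments.

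\subsection{Residuals}
Choose $L$ such that $F=A-LC$ is nilpotent, and consider the observer
\[
\bar X(k+1)=A\bar X(k)+BU(k)+LZ(k),\qquad Z(k)=Y(k)-C\bar X(k),\qquad \bar X(0)=0 .
\]
Its error $\eta=X-\bar X$ satisfies
\[
\eta(k+1)=F\eta(k)+EW(k)-LV(k),\qquad Z(k)=C\eta(k)+V(k),\qquad\eta(0)=X_0 .
\]
By induction, $\Y_k=\mathcal I\vee\sigma(Z(0),\dots,Z(k))$ for every admissible control. Hence $\Y_k$ and the optimal estimation error
\[
e(k):=X(k)-\E[X(k)\mid\Y_k]=\eta(k)-\E[\eta(k)\mid\Y_k]
\]
do not depend on the control. For $k\in\mathbb Z$ define the stationary processes
\[
\eta^s(k)=\sum_{j=0}^{n-1}F^j\big(EW(k-1-j)-LV(k-1-j)\big),\qquad Z^s(k)=C\eta^s(k)+V(k).
\]
Then
\begin{equation}\label{eq:diff}
\eta(k)-\eta^s(k)=F^k(X_0-\eta^s(0)),
\end{equation}
so that $\eta(k)=\eta^s(k)$ and $Z(k)=Z^s(k)$ for $k\ge n$.

We also have $\eta^s(k+1)=A\eta^s(k)+EW(k)-LZ^s(k)$, and the matrix with block rows $CA,\dots,CA^n$ is injective. Therefore a fixed linear function $\Psi(k)$ of $Z^s(k),\dots,Z^s(k+n)$ differs from $\eta^s(k)$ only by a linear function of $W(j)$, $j\ge k$, and $V(j)$, $j>k$. For $k\ge0$ this gives
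\begin{equation}\label{eq:psi}
\E[\eta^s(k)\mid\mathcal B]=\E[\Psi(k)\mid\mathcal B]\qquad\text{whenever }\mathcal B\subset\mathcal P\vee\Nn_k\vee\sigma(V(k)).
\end{equation}

\subsection{Two auxiliary lemmas}
The first lemma is a form of the merging theorem \cite{BD}.

\begin{lemma}\label{lem:merge}
Let $(\mathcal M_k)$ be the filtration of a random sequence $\mathbf m$, and let $\zeta$ be a random vector. Suppose the law of $(\zeta,\mathbf m)$ is absolutely continuous with respect to $\mathbb Q=\nu\otimes\operatorname{Law}(\mathbf m)$ for some probability measure $\nu$. If $\Psi_k\in L^2$ are identically distributed functions of $\mathbf m$, then $\E[\Psi_k\mid\zeta,\mathcal M_k]-\E[\Psi_k\mid\mathcal M_k]\to0$ in $L^2$.
\end{lemma}
\begin{proof}
By truncation and scaling we may assume $\nrm{\Psi_k}\le1$, and then convergence in $L^1$ suffices. Let $\rho$ be the density and $\rho_k=\E_{\mathbb Q}[\rho\mid\zeta,\mathcal M_k]$. Since $\E_{\mathbb Q}[\Psi_k\mid\zeta,\mathcal M_k]=\E[\Psi_k\mid\mathcal M_k]$, Bayes' formula shows that the $L^1$ norm of the difference is
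\[
\E_{\mathbb Q}\big\lVert\E_{\mathbb Q}[\Psi_k(\rho-\rho_k)\mid\zeta,\mathcal M_k]\big\rVert\le\E_{\mathbb Q}|\rho-\rho_k| .
\]
This tends to zero by martingale convergence.
\end{proof}

The second lemma compares smoothing with rounding. We use that a vector with $L^2$ norm at most $b\ge2$ has differential entropy at most $c\log b$, and Shannon entropy at most $c\log b$ if it is integer valued.

\begin{lemma}\label{lem:round}
\textup{(a)} Let $S,\Theta$ be random vectors in $L^2$, let $\mathcal B$ be a $\sigma$-algebra, and let $M$ be a matrix with left inverse $M^\dagger$. If $\nrm M$, $\nrm{M^\dagger}$ and $\Ln{S-M\Theta}$ are at most $b\ge2$, then
\[
\big|h(S+\sigma G\mid\mathcal B)-H(\fl\Theta\mid\mathcal B)\big|\le c\log b,
\]
where $c$ depends only on $\sigma>0$ and the dimensions.

\textup{(b)} If $M$ is expanding and $(\Xi_N)$ is bounded in $L^2$, then $H(\fl{M^N\Xi_N})\le N\log|\det M|+O(1)$.
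\end{lemma}
\begin{proof}
(a) With $S'=S+\sigma G$, the difference equals $h(S'\mid\fl\Theta,\mathcal B)-H(\fl\Theta\mid S',\mathcal B)$. The first term lies between $h(\sigma G)$ and $h(S'-M\fl\Theta)$. The second lies between $0$ and $H(\fl\Theta-\fl{M^\dagger S'})$. Both vectors have $L^2$ norm at most $cb^2$.

(b) Let $u$ be independent and uniform on the unit cube. Then $H(\fl{M^N\Xi_N})=h(\fl{M^N\Xi_N}+u)$, and $M^{-N}(\fl{M^N\Xi_N}+u)$ is bounded in $L^2$.
\end{proof}

\section{Stationary solutions and stochastic dissipativity}\label{sec:dissi}

A controller that has been running since the remote past knows all previous residuals. It may also have known the state exactly at an arbitrarily early time. The two situations are described by
\[
\G^-_k=\sigma(Z^s(j):j\le k),\qquad \G^+_k=\bigcap_{i\ge0}\big(\G^-_k\vee\Nn_{k-i}\big).
\]
Although $\bigcap_i\Nn_{k-i}$ is trivial, these $\sigma$-algebras need not agree. This difficulty is familiar in filtering \cite{BCL}. We set $e^\pm(k)=\eta^s(k)-\E[\eta^s(k)\mid\G_k^\pm]$.

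\begin{lemma}\label{lem:errors}
\textup{(a)} For every initial condition and every matrix $M$, as $k\to\infty$,
\[
\Ln{Me(k)}^2=\Ln{Me^+(0)}^2+\Ln{M(e(k)-e^+(k))}^2+o(1)\le\Ln{Me^-(0)}^2+o(1).
\]
\textup{(b)} If $\mathcal I$ is trivial and $X_0$ has a density, then $e(k)-e^-(k)\to0$ in $L^2$.

\noindent\textup{(c)} If $\mathcal I$ is trivial and $X_0$ takes countably many values, then $e(k)-e^+(k)\to0$ in $L^2$.
\end{lemma}
\begin{proof}
Let $k\ge n$. Let $Z^0$ be the residual for $X_0=0$ and $\Y_k^0$ its filtration. Both $Z^0$ and $\eta^s(k)$ are functions of the noise at nonnegative times. By \eqref{eq:diff},
\[
\sigma(Z^s(n),\dots,Z^s(k))\subset\Y_k\subset\mathcal P\vee\Y^0_k .
\]
By stationarity and martingale convergence, the conditional expectation of $\eta^s(k)$ given the left $\sigma$-algebra differs from $\E[\eta^s(k)\mid\G_k^-]$ by $o(1)$ in $L^2$. By independence, its conditional expectation given the right one equals that given $\Y_k^0$, and also that given $\Nn_0\vee\Y_k^0=\Nn_0\vee\G_k^-$. By stationarity and reverse martingale convergence, this differs from $\E[\eta^s(k)\mid\G_k^+]$ by $o(1)$. Now (a) follows from Pythagoras' theorem.

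For (b), split $(Z(0),\dots,Z(n-1))$ into its component $\zeta$ in the range of the map $x\mapsto(CF^jx)_{j<n}$ and the orthogonal component $\zeta^\perp$. By \eqref{eq:diff}, $\zeta^\perp$ is the same for $Z$, $Z^0$ and $Z^s$. Put $\mathcal M_k=\sigma(\zeta^\perp,Z^s(n),\dots,Z^s(k))\subset\G_k^-$, so that $\Y_k=\sigma(\zeta)\vee\mathcal M_k$. Given the noise at nonnegative times, $\zeta$ is a surjective affine image of $X_0$ and has a density on the range. Thus Lemma~\ref{lem:merge} applies to $\Psi(k)$ with a Gaussian $\nu$. By \eqref{eq:psi} we may replace $\Y_k$ by $\mathcal M_k$ at a cost $o(1)$, and by the first paragraph we may then replace $\mathcal M_k$ by $\G_k^-$.

For (c), apply Lemma~\ref{lem:merge} with $\zeta=X_0$, $\nu=\operatorname{Law}(X_0)$ and $\mathcal M_k=\Y_k$. It allows us to replace $\Y_k$ by $\sigma(X_0)\vee\Y_k=\sigma(X_0)\vee\Y_k^0$, and the first paragraph finishes the proof.
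\end{proof}

Let $P>0$ be the stabilizing solution of the Riccati equation
\begin{equation}\label{eq:riccati}
P=A^TPA+Q-A^TPB\tilde R^{-1}B^TPA,\qquad \tilde R=R+B^TPB,
\end{equation}
and let $K=-\tilde R^{-1}B^TPA$. Since $A+BK$ is Schur stable, the equations
\[
\bar X^\pm(k+1)=A\bar X^\pm(k)+BU^\pm(k)+LZ^s(k),\qquad U^\pm(k)=K\big(\bar X^\pm(k)+\E[\eta^s(k)\mid\G^\pm_k]\big)
\]
have a stationary solution adapted to $\G^\pm$, given by a convergent series. With $X^\pm=\bar X^\pm+\eta^s$ we obtain two stationary pairs $(X^\pm,U^\pm)$, and $U^\pm=K(X^\pm-e^\pm)$. We denote their stage costs by $\ell^\pm$. The identity
\begin{equation}\label{eq:square}
\nrm x_Q^2+\nrm u_R^2=\nrm{u-Kx}_{\tilde R}^2+\nrm x_P^2-\nrm{Ax+Bu}_P^2
\end{equation}
and Pythagoras' theorem give
\begin{equation}\label{eq:ellpm}
\ell^\pm=\E\nrm{EW(0)}_P^2+\E\nrm{Ke^\pm(0)}_{\tilde R}^2,\qquad \ell^--\ell^+=\E\nrm{K(e^-(0)-e^+(0))}_{\tilde R}^2 .
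\end{equation}

For a given initial condition, let $(X^\circ,U^\circ)$ be the solution under the admissible feedback $U^\circ(k)=K\,\E[X^\circ(k)\mid\Y_k]=K(X^\circ(k)-e(k))$. It satisfies
\begin{equation}\label{eq:closed}
X^\circ(k+1)=(A+BK)X^\circ(k)-BKe(k)+EW(k)
\end{equation}
and is therefore bounded in $L^2$. The problem is strictly dissipative in mean square at this pair.

\begin{theorem}\label{thm:dissi}
There are $\varepsilon,r>0$ such that, for every initial condition, the storage function
\[
\lambda(k,X)=\E\big[\varepsilon\nrm{X-X^\circ(k)}^2-2(X-X^\circ(k))^TPX^\circ(k)\big]
\]
is bounded from below, and every admissible solution satisfies
\begin{multline*}
\ell(X(k),U(k))-\ell(X^\circ(k),U^\circ(k))+\lambda(k,X(k))-\lambda(k+1,X(k+1))\\
\ge r\big(\Ln{X(k)-X^\circ(k)}^2+\Ln{U(k)-U^\circ(k)}^2\big).
\end{multline*}
\end{theorem}
\begin{proof}
We have $\lambda(k,X)\ge-\Ln{PX^\circ(k)}^2/\varepsilon$. Put $D=X-X^\circ$ and $v=U-U^\circ$, so that $D(k+1)=AD(k)+Bv(k)$. The vector $v(k)-KD(k)=U(k)-K\,\E[X(k)\mid\Y_k]$ is $\Y_k$-measurable and thus orthogonal to $e(k)$. Hence \eqref{eq:square} yields
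\begin{equation}\label{eq:stage}
\begin{split}
\ell(X(k),U(k))={}&\E\nrm{v(k)-KD(k)}_{\tilde R}^2+\E\nrm{Ke(k)}_{\tilde R}^2+\E\nrm{EW(0)}_P^2\\
&+\E\nrm{X(k)}_P^2-\E\nrm{X(k+1)}_P^2 .
\end{split}
\end{equation}
Subtract the same identity for $(X^\circ,U^\circ)$ and apply \eqref{eq:square} to $(D(k),v(k))$. The left side of the asserted inequality becomes
\[
\ell(D(k),v(k))+\varepsilon\Ln{D(k)}^2-\varepsilon\Ln{AD(k)+Bv(k)}^2 .
\]
As $Q,R>0$, the claim holds for small $\varepsilon$ and $r$.
\end{proof}

\section{Stochastic turnpike properties}\label{sec:turnpike}

The dissipation inequality reduces the turnpike question to the behavior of the estimation error. The first theorem holds for all noise laws allowed in Section~\ref{sec:setting}.

\begin{theorem}\label{thm:two}
For every initial condition, all limit points of $J_N^*/N$ lie in $[\ell^+,\ell^-]$. Without prior information the following holds.
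\begin{itemize}
\item[\textup{(a)}] If $X_0$ has a density, then $(X^-,U^-)$ is a turnpike and $J_N^*/N\to\ell^-$.
\item[\textup{(b)}] If $X_0$ takes countably many values, then $(X^+,U^+)$ is a turnpike and $J_N^*/N\to\ell^+$.
\end{itemize}
A pair that is a turnpike for all initial conditions exists if and only if $\ell^+=\ell^-$. In that case $(X^+,U^+)=(X^-,U^-)$ is such a pair.
\end{theorem}
\begin{proof}
Summing the inequality of Theorem~\ref{thm:dissi} gives
\[
r\sum_{k<N}\big(\Ln{X(k)-X^\circ(k)}^2+\Ln{U(k)-U^\circ(k)}^2\big)\le J_N(U)-J_N(U^\circ)+c
\]
with $c$ independent of $N$ and $U$. Thus $J_N(U^\circ)\le J_N^*+c$, and the sum is at most $(\delta+c)/r$ whenever $J_N(U)\le J^*_N+\delta$. It follows that a pair is a turnpike if and only if its $L^2$ distance from $(X^\circ(k),U^\circ(k))$ tends to zero. By \eqref{eq:closed}, this holds for $(X^\pm,U^\pm)$ if $K(e(k)-e^\pm(k))\to0$. Moreover, \eqref{eq:stage} gives
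\begin{equation}\label{eq:avg}
\frac{J_N^*}N=a_N+O(1/N),\qquad a_N:=\E\nrm{EW(0)}_P^2+\frac1N\sum_{k<N}\E\nrm{Ke(k)}_{\tilde R}^2 .
\end{equation}
The first assertion, (a) and (b) now follow from Lemma~\ref{lem:errors} and \eqref{eq:ellpm}.

A common turnpike is asymptotic to both stationary pairs, which forces $\ell^+=\ell^-$. Conversely, if $\ell^+=\ell^-$, then $Ke^+=Ke^-$ and the two pairs coincide. Lemma~\ref{lem:errors}(a) with $M=\tilde R^{1/2}K$ then gives $K(e(k)-e^+(k))\to0$ for every initial condition.
\end{proof}

\emph{From now on the sensor noise is Gaussian, $V(k)\sim\mathrm N(0,\sigma^2I)$ with $\sigma>0$.} Any other nondegenerate covariance can be reduced to this form by a change of output coordinates. When the two costs differ, most initial distributions follow neither pair.

\begin{theorem}\label{thm:baire}
Suppose that $\ell^+<\ell^-$. Among the laws on $\R^n$ with finite variance, equipped with the Wasserstein distance of order $2$, there is a residual set of laws of $X_0$ for which
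\[
\liminf_{N\to\infty}J_N^*/N=\ell^+,\qquad\limsup_{N\to\infty}J_N^*/N=\ell^- .
\]
For these initial states no stationary pair is a turnpike.
\end{theorem}
\begin{proof}
We first show that $a_N$ depends continuously on the law of $X_0$. Let $X_0^i\to X_0$ in $L^2$, take $U=0$, and let $y^i,y$ be the output vectors up to time $k$. Then $X^i(k)\to X(k)$ in $L^2$. The shift $y^i-y$ is independent of $V$ and tends to zero, so the law of $(X(k),y^i)$ tends to that of $(X(k),y)$ in total variation. The minimal mean-square error for estimating a bounded function of $X(k)$ is continuous under this convergence. By truncation the same holds for $\tilde R^{1/2}KX(k)$, which proves continuity.

Finitely supported laws are dense, and so are laws with a density. By Theorem~\ref{thm:two}, the sets $\bigcup_{N\ge j}\{a_N<\ell^++1/j\}$ and $\bigcup_{N\ge j}\{a_N>\ell^--1/j\}$ are open and dense for every $j$. Their intersection over all $j$ is the required set. If a stationary turnpike existed, $\ell(X^\circ(k),U^\circ(k))$ and hence $J_N^*/N$ would converge.
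\end{proof}

\section{Optimal stationarity}\label{sec:opt}

The control $U^+$ is admissible for the initial condition $(X^+(0),\Nn_0)$, because $\G_k^+\subset\Nn_0\vee\G_k^-$. Any stationary pair that is admissible for some initial condition has stage cost at least $J_N^*/N$ for every $N$, hence at least $\ell^+$. So $(X^+,U^+)$ is an optimal stationary pair. Under state feedback the turnpike is always optimal in this sense \cite[Section~5]{SOFBG}. We now ask when this is true of $(X^-,U^-)$. The relevant quantity is
\[
\iota(\sigma):=h^--h^+\ge0,\qquad h^\pm:=h(Z^s(0)\mid\G^\pm_{-1}).
\]

\begin{lemma}\label{lem:iota}
We have $e^+=e^-$ if and only if $\iota(\sigma)=0$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $V(0)$. The conditional density of $Z^s(0)$ given $\G_{-1}^\pm$ is the smooth positive function $p^\pm(z)=\E[\varphi(z-C\eta^s(0))\mid\G^\pm_{-1}]$. The number $\iota$ is the expected relative entropy of $p^+$ with respect to $p^-$, so it vanishes exactly when $p^+=p^-$ almost surely.

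Suppose $p^+=p^-$. By stationarity, every integrable $\G^-_{k+1}$-measurable variable has the same conditional expectation given $\G_k^+$ as given $\G_k^-$. Applying this for $k=n-1,\dots,0$ gives $\E[\Psi(0)\mid\G_0^+]=\E[\Psi(0)\mid\G_0^-]$, and \eqref{eq:psi} gives $e^+=e^-$.

Conversely, suppose $e^+=e^-$. Since $\G_0^-\subset\G^+_{-1}\vee\sigma(Z^s(0))\subset\G^+_0$, the two conditional expectations
\[
\E[V(0)\mid\G_{-1}^\pm,Z^s(0)]=-\sigma^2\nabla\log p^\pm(Z^s(0))
\]
agree. Given $\G_{-1}^+$, the vector $Z^s(0)$ has a positive density. Hence $\nabla\log p^+=\nabla\log p^-$ everywhere, almost surely, and so $p^+=p^-$.
\end{proof}

Next we express $\iota$ through the unstable dynamics. Choose coordinates with $A=\operatorname{diag}(A_u,A_c)$, where $A_u\in\R^{d\times d}$ is expanding and $A_c$ has spectral radius at most one. Split $X$, $E$ and $C$ accordingly, and put
\[
\Lambda=\log|\det A_u|,\qquad T_N=\sum_{j=0}^{N-1}A_u^{N-1-j}E_uW(j),
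\]
with $\Lambda=0$ if $d=0$. For $N\ge n$, let $y=(Y(0),\dots,Y(N-1))$ be the output for $U=0$. Let $\mathcal L_N=\{(CA^kx)_{k<N}:x\in\R^n\}$ be the $n$-dimensional space of free responses. We write $y_N^\parallel$ and $y_N^\perp$ for the components of $y$ in $\mathcal L_N$ and $\mathcal L_N^\perp$, in orthonormal coordinates.

The vector $y_N^\perp$ is the \emph{parity vector} of fault detection \cite{CW}. It does not depend on $X_0$, and it is a linear function of $W(0),\dots,W(N-1)$ plus independent white Gaussian noise of variance $\sigma^2$. Every linear function of $y$ that vanishes on $\mathcal L_N$ is a function of $y_N^\perp$. This applies to the parity vector of any shorter time window, and to $Z(k)$ for $n\le k<N$.

\begin{lemma}\label{lem:dual}
The following limits exist, and
\begin{align}
\iota(\sigma)&=\Lambda-\lim_{N\to\infty}\tfrac1NH(\fl{T_N}\mid y_N^\perp),\label{eq:dual}\\
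\kappa(\sigma)&:=\lim_{N\to\infty}\tfrac1NI(W;y_N^\perp)=h^--h(V(0))-\Lambda.\label{eq:kappa}
\end{align}
\end{lemma}
\begin{proof}
We compute $h(y)$ in two ways, for $X_0=\eta^s(0)$ and for $X_0=0$.

The map from $y$ to $(Z(0),\dots,Z(N-1))$ is linear with determinant one. For $X_0=\eta^s(0)$ we have $Z=Z^s$. For $X_0=0$ the residuals have the entropy of $Z^s$ given $\Nn_0$. By the chain rule and stationarity, $h(y)$ equals, respectively,
\[
\sum_{k<N}h\big(Z^s(0)\mid Z^s(-k),\dots,Z^s(-1)\big)\qquad\text{and}\qquad\sum_{k<N}h\big(Z^s(0)\mid\G^-_{-1}\vee\Nn_{-k}\big).
\]
The summands tend to $h^-$ and $h^+$. Indeed, each has the form $\int\E\psi(p_k(z))\,dz$, where $\psi(t)=-t\log t$ and $p_k(z)$ is a bounded martingale or reverse martingale with limit $p^\mp(z)$. By Jensen's inequality the integrand lies between the integrable functions $\E\psi(\varphi(z-C\eta^s(0)))$ and $\psi(\E\varphi(z-C\eta^s(0)))$, so dominated convergence applies. Thus $h(y)/N$ tends to $h^-$ in the first case and to $h^+$ in the second.

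For the second computation we solve the unstable part backwards:
\[
CX(k)=C_uA_u^{k-N}X_u(N)-C_u\sum_{j=k}^{N-1}A_u^{k-1-j}E_uW(j)+C_cX_c(k).
\]
The last two terms have $L^2$ norms bounded by a polynomial in $N$. The map $x\mapsto(C_uA_u^{k-N}x)_{k<N}$ takes values in $\mathcal L_N$ and is bounded uniformly in $N$. By observability, its last $n$ blocks provide a left inverse that is also uniformly bounded. The component of the sensor noise in $\mathcal L_N$ is independent of the states and of $y_N^\perp$. Lemma~\ref{lem:round}(a) therefore gives
\[
h(y)=h(y_N^\perp)+h(y_N^\parallel\mid y_N^\perp)=h(y_N^\perp)+H(\fl{X_u(N)}\mid y_N^\perp)+O(\log N).
\]

For $X_0=0$ we have $X_u(N)=T_N$. For $X_0=\eta^s(0)$ we claim that $H(\fl{X_u(N)}\mid y_N^\perp)=N\Lambda+O(1)$. The upper bound is Lemma~\ref{lem:round}(b). For the lower bound, $(F,L)$ is controllable by the Hautus test, since $F$ is nilpotent and $F+LC$ is invertible. So $\eta^s(0)$ has an independent nondegenerate Gaussian summand, and $h(\eta^s_u(0))$ is finite. As $\eta^s(0)$ is independent of $(T_N,y_N^\perp)$,
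\[
H(\fl{X_u(N)}\mid y_N^\perp)\ge h(X_u(N)\mid y_N^\perp,T_N)=N\Lambda+h(\eta_u^s(0)).
\]
Comparing the two computations yields $h(y_N^\perp)/N\to h^--\Lambda$ and then \eqref{eq:dual}. Finally, $I(W;y_N^\perp)=h(y_N^\perp)-\frac{Np-n}2\log(2\pi e\sigma^2)$, which gives \eqref{eq:kappa}.
\end{proof}

\begin{theorem}\label{thm:threshold}
There is $\sigma_c\in[0,\infty]$, depending only on $A$, $C$, $E$ and the law of $W(0)$, such that $\iota(\sigma)=0$ if and only if $\sigma\ge\sigma_c$.
\begin{itemize}
\item[\textup{(a)}] If $\sigma\ge\sigma_c$, then for all $Q,R>0$ the optimal stationary pair $(X^+,U^+)=(X^-,U^-)$ is a turnpike for every initial condition.
\item[\textup{(b)}] If $\sigma<\sigma_c$, then for every $R>0$ and Lebesgue almost every $Q>0$ we have $\ell^+<\ell^-$, so there is no common turnpike and Theorem~\ref{thm:baire} applies. If $B$ has rank $n$, this holds for every $Q>0$.
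\end{itemize}
\end{theorem}
\begin{proof}
Let $\sigma<\sigma'$. The parity vector $\tilde y_N^\perp$ at level $\sigma'$ arises from $y_N^\perp$ by adding independent Gaussian noise. Since $h(\tilde y_N^\perp)\ge h(y_N^\perp)$,
\[
0\le H(\fl{T_N}\mid\tilde y_N^\perp)-H(\fl{T_N}\mid y_N^\perp)\le I(W;y_N^\perp)-I(W;\tilde y_N^\perp)\le Np\log(\sigma'/\sigma).
\]
By \eqref{eq:dual}, $\iota$ is continuous and nonincreasing, which gives $\sigma_c$. Part (a) follows from Lemma~\ref{lem:iota} and Theorem~\ref{thm:two}.

In case (b), $\Lambda\ge\iota>0$, so $B\ne0$ by stabilizability. The support of $e^-(0)-e^+(0)$ does not depend on $Q$ and contains some $x\neq0$. If $\ell^+=\ell^-$, then \eqref{eq:ellpm} gives $B^TPAx=0$. This is impossible if $B$ has rank $n$. In general it confines $P$ to a proper subspace of the symmetric matrices. Equation \eqref{eq:riccati} expresses $Q$ as a smooth function of $P>0$, so $Q$ lies in a null set.
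\end{proof}

\section{An entropy test for the turnpike property}\label{sec:test}

Formula \eqref{eq:dual} depends on how the values of $T_N$ are spread in space. We now show that it can be evaluated from exact Shannon entropies and determinants alone.

\begin{definition}\label{def:factor}
An \emph{unstable factor} is a matrix $\Pi$ of full row rank with $\Pi A=\bar A\Pi$ for an expanding matrix $\bar A$. Its \emph{expansion} and its \emph{hidden entropy} are
\[
\Lambda(\Pi)=\log|\det\bar A|,\qquad q_\sigma(\Pi)=\lim_{N\to\infty}\frac1NH\Big(\sum_{j=0}^{N-1}\bar A^{N-1-j}\Pi EW(j)\;\Big|\;y_N^\perp\Big).
\]
We include the trivial factor, for which both numbers are zero. The disturbance is \emph{tame} if, for every unstable factor, $\Pi EW(0)$ either has finite entropy or is not purely atomic.
\end{definition}

The limit exists in $[0,\infty]$ by subadditivity. Conditioning on $y_N^\perp$ multiplies the law of $W$ by a positive density. Hence $q_\sigma(\Pi)=\infty$ if $\Pi EW(0)$ is not purely atomic. Up to a choice of coordinates, the unstable factors are the maps $x\mapsto\pi x_u$, where $\pi$ is the orthogonal projection along an $A_u$-invariant subspace.

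We first study a model with independent observations. Let $\sA\in\R^{d\times d}$ be expanding, and let $(\xi_j,O_j)_{j\ge0}$ be i.i.d.\ pairs of random vectors with $\xi_j\in L^2(\R^d)$. Write $O=(O_j)_{j\ge0}$, and for a finite interval $J\subset\mathbb N_0$ put
\[
S_J=\sum_{j\in J}\sA^j\xi_j,\qquad O_J=(O_j)_{j\in J},\qquad S_N=S_{[0,N)}.
\]
For an $\sA$-invariant subspace $\V$, let $\pi_\V$ be the orthogonal projection onto $\V^\perp$. Then $\pi_\V S_N$ is a sum of the same form in the quotient by $\V$. We assume:
\begin{itemize}
\item[(T)] For each invariant $\V$, either $H(\pi_\V\xi_0)<\infty$, or with positive probability the law of $\pi_\V\xi_0$ given $O_0$ is not purely atomic.
\end{itemize}
We compare the two rates
\[
\gamma_\V=\liminf_{N\to\infty}\tfrac1NH(\fl{\pi_\V S_N}\mid O),\qquad q_\V=\lim_{N\to\infty}\tfrac1NH(\pi_\V S_N\mid O),
\]
and omit the index when $\V=\{0\}$. Linear changes of coordinates do not affect them, so we may assume $\theta:=\nrm{\sA^{-1}}<1$.

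Rounding a nearly constant vector can produce entropy of order $\varepsilon\log(1/\varepsilon)$ from fluctuations of mean size $\varepsilon$. The first lemma shows that the logarithm disappears when the sum of several independent vectors is known.

\begin{lemma}\label{lem:onestep}
Let $x_1,\dots,x_M$, $M\ge2$, be independent random vectors in $\R^d$, each confined to a set of diameter $b$. Let $x_i'$ be independent copies, and let $u=(u_1,\dots,u_M)$ consist of further independent vectors, uniform on $[0,1)^d$. Then
\[
H\Big((\fl{x_i+u_i})_{i\le M}\;\Big|\;\sum_ix_i,\ u\Big)\le c(M,b,d)\sum_i\E\nrm{x_i-x_i'} .
\]
\end{lemma}
\begin{proof}
Choose points $z_i$ with $\E\nrm{x_i-z_i}\le\E\nrm{x_i-x_i'}$. Let $\rho$ be the smallest distance from one of the points $z_i+u_i$ to the boundary of its unit cube. Then $\Prob(\rho\le s)\le2dMs$.

Fix $u$ with $\rho>0$. Call $i$ \emph{large} if $\nrm{x_i-z_i}>\rho/(2M)$, and let $a$ be the expected number of large indices. Let $\mathcal E$ be the event $\nrm{\sum_i(x_i-z_i)}>\rho/2$, which is determined by the sum. Let $\mathcal E'$ be the event that $\mathcal E$ fails and $\fl{x_i+u_i}\ne\fl{z_i+u_i}$ for some $i$. On $\mathcal E$ some index is large. On $\mathcal E'$ one difference has norm at least $\rho$ and the others add up to a vector of norm at least $\rho/2$, so two indices are large. Thus $\Prob(\mathcal E\cup\mathcal E')\le a$ and, by independence, $\Prob(\mathcal E')\le a^2$.

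The tuple of rounded vectors has boundedly many values and is constant outside $\mathcal E\cup\mathcal E'$. Its entropy given $1_{\mathcal E}$ is therefore at most
\[
H(1_{\mathcal E'})+ca\le2\sqrt{\Prob(\mathcal E')}+ca\le(2+c)a .
\]
The average of $a$ over $u$ is $\sum_i\Prob(\rho<2M\nrm{x_i-z_i})\le4dM^2\sum_i\E\nrm{x_i-z_i}$.
\end{proof}

A \emph{partner} of $S_J$ is a random vector $S_J'$ such that $(S_J,S_J',O_J)$ and $(S_J',S_J,O_J)$ have the same law. With the annulus $\mathbb A=\{x:1\le\nrm x\le\nrm\sA\}$, let $w(J)$ be the supremum of $\Prob(S_J-S_J'\in\mathbb A)$ over all partners.

\begin{lemma}\label{lem:energy}
If $\gamma<q$, there are disjoint finite intervals $J_1,J_2,\dots$ with $\sum_iw(J_i)=\infty$.
\end{lemma}
\begin{proof}
Write $w_N(t)=w([t,t+N))$. It suffices to find $c_0>0$ such that for every $s\ge0$ there is $N$ with
\begin{equation}\label{eq:goal}
\sum_{t\ge s}w_N(t)\ge c_0N .
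\end{equation}
Indeed, one residue class modulo $N$ then contributes at least $c_0$. This gives finitely many disjoint intervals in $[s,\infty)$ with total weight at least $c_0/2$, and we repeat with a larger $s$.

Choose an integer $r_0\ge0$ with $\theta^{r_0}\sqrt d<1$. Put $t_0=s+r_0$ and $S=S_N$, and in this proof write $O$ for $O_{[0,N)}$. Let $u_t$, $t\ge t_0$, be independent and uniform on $[0,1)^d$, and call $\fl{\sA^tS+u_t}$ the \emph{label} of $S$ at level $t$. Let $\F_t$ be generated by $O$ and by the shifts $u_r$ and labels at levels $t_0\le r\le t$. Let $S'_t$ be a conditionally independent copy of $S$ given $\F_t$. It is a partner of $S$, and $D_t=\sA^t(S-S_t')$ has norm at most $\sqrt d$.

If $D_t\ne0$, let $r$ be the least integer with $\nrm{\sA^rD_t}\ge1$. Then $r\ge-r_0$, $\sA^rD_t\in\mathbb A$ and $\nrm{D_t}\le c\theta^r$. As $(\sA^{t+r}S,O)$ has the law of $(S_J,O_J)$ for $J=[t+r,t+r+N)$, we obtain $\E\nrm{D_t}\le c\sum_{r\ge-r_0}\theta^rw_N(t+r)$. Hence
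\begin{equation}\label{eq:Dw}
\sum_{t\ge t_0}\E\nrm{D_t}\le c\sum_{t\ge s}w_N(t),
\end{equation}
where $c$ depends only on $\sA$. It remains to bound the left side from below.

\emph{Case 1: $H(\xi_0)<\infty$.} There are $\varepsilon>0$ and arbitrarily large $N$ with $H(S\mid O)-H(\fl S\mid O)\ge3\varepsilon N$. Given $\fl S$, the label at level $t_0$ has a number of values bounded independently of $N$. So for every $s$ we can choose $N$ with $H(S\mid\F_{t_0})\ge2\varepsilon N$.

Take $M$ copies $(\xi^i_j)_{j<N}$ of the digit sequence that are conditionally independent given $O$. Give each its own independent shifts, sum $S^i$ and filtration $\F_t^i$, and let $\F^*_t=\bigvee_i\F^i_t$. For any finite set $\Phi$,
\[
H(\xi_0^1+\dots+\xi_0^M)\le|\Phi|\log(M+1)+M\,H\big(\xi_01_{\{\xi_0\notin\Phi\}}\big),
\]
because it suffices to record how often each value in $\Phi$ occurs, together with the values outside $\Phi$. The last entropy tends to zero as $\Phi$ exhausts the atoms of $\xi_0$. We can therefore fix $M\geq2$, independently of $s$ and $N$, such that $\Sigma=S^1+\dots+S^M$ satisfies $H(\Sigma)\le\varepsilon MN$. Then
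\[
H(S^1,\dots,S^M\mid\Sigma,\F^*_{t_0})\ge M\,H(S\mid\F_{t_0})-H(\Sigma)\ge\varepsilon MN .
\]
The shifts and labels at all levels determine the $S^i$. By the chain rule, the left side is the sum over $t\ge t_0$ of the entropy of the $M$ labels at level $t+1$, given $\Sigma$, $\F_t^*$ and the shifts at level $t+1$. Given $\F_t^*$, the vectors $\sA^{t+1}S^i$ are independent and confined to sets of diameter $\nrm\sA\sqrt d$. Lemma~\ref{lem:onestep} bounds each term by $c\,\E\nrm{D_t}$, with $c$ depending only on $M$ and $\sA$. Together with \eqref{eq:Dw} this proves \eqref{eq:goal}.

\emph{Case 2: $H(\xi_0)=\infty$.} Take $N=1$. Given $\F_t$ and $u_{t+1}$, predict the label at level $t+1$ by a most likely value, with a fixed rule for ties. For a probability vector we have $1-\max_ip_i\le1-\sum_ip_i^2$. So the probability of a wrong prediction is at most the probability that $S$ and $S'_t$ have different labels at level $t+1$, which is at most $\sqrt d\,\nrm\sA\,\E\nrm{D_t}$.

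If $\sum_t\E\nrm{D_t}$ were finite, almost surely only finitely many predictions would be wrong. Given $O$ and all shifts, $S$ would then be determined by a finite string of labels and would lie in a countable set. The shifts are independent of $(S,O)$, so this contradicts (T). Hence the sums in \eqref{eq:Dw} are infinite.
\end{proof}

These fluctuations make the conditional law of $S_N$ almost invariant under certain translations. For a random vector $S$ and $v\in\R^d$, let $\tau(S,v)$ be the expected total variation distance between the laws of $S$ and $S+v$ given $O$. It does not increase when a vector that is conditionally independent of $S$ given $O$ is added to $S$, and it does not decrease under additional conditioning. Also $\tau(\varepsilon G,v)\le\nrm v/\varepsilon$.

\begin{lemma}\label{lem:group}
If $\gamma<q$, there is a nonzero $\sA$-invariant subspace $\V$ with $\tau(S_N+G,v)\to0$ for all $v\in\V$.
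\end{lemma}
\begin{proof}
Let
\[
\Gamma=\big\{v:\ \tau(S_{[s,N)}+\varepsilon G,v)\to0\text{ as }N\to\infty,\text{ for all }s\ge0\text{ and }\varepsilon>0\big\}.
\]
By the triangle inequality and the bound on $\tau(\varepsilon G,v)$, this is a closed subgroup of $\R^d$. Multiplication by $\sA$ shifts the interval $[s,N)$ by one, and every nondegenerate Gaussian vector has an independent summand of the form $\varepsilon'G$. Hence $\sA\Gamma=\Gamma$. If $\Gamma$ contains some $v\ne0$, it contains $\sA^{-j}v\to0$ and is not discrete. Its identity component is then a nonzero invariant subspace, as required.

To find $v$ we use a coupling of Mineka type \cite{Mi}. Take the intervals from Lemma~\ref{lem:energy}. Choose partners, independently for different intervals, such that $\sum_i\Prob(S_{J_i}-S'_{J_i}\in\mathbb A)=\infty$. By compactness there is $v\in\mathbb A$ with
\[
\sum_i\Prob\big(\nrm{S_{J_i}-S_{J_i}'-v}<\rho\big)=\infty\qquad\text{for every }\rho>0 .
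\]
Fix $s$, $\varepsilon$, $\rho\in(0,1)$ and an integer $k$. Call $i$ \emph{good} if $S_{J_i}-S'_{J_i}$ is within $\rho$ of $v$ or $-v$. By the Borel--Cantelli lemma, the probability that $[s,N)$ contains $k$ good intervals tends to one.

Discard from $S_{[s,N)}$ all terms outside the intervals $J_i\subset[s,N)$, and condition on $O$ and on the unordered pairs $\{S_{J_i},S'_{J_i}\}$. The $S_{J_i}$ are then independent and uniform on their pairs. The sum over $k$ good intervals is a constant plus $\sum_{i\le k}b_iv_i$, with independent fair bits $b_i$ and $\nrm{v_i-v}<\rho$. After adding $\varepsilon G$, replacing each $v_i$ by $v$ changes the law by at most $k\rho/\varepsilon$. The binomial law of $\sum_ib_i$ is within $k^{-1/2}$ of its translate by one. Therefore
\[
\limsup_{N\to\infty}\tau(S_{[s,N)}+\varepsilon G,v)\le k^{-1/2}+2k\rho/\varepsilon .
\]
Letting $\rho\to0$ and then $k\to\infty$ shows that $v\in\Gamma$.
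\end{proof}

\begin{lemma}\label{lem:saturate}
Let $\V$ be an invariant subspace with $\tau(S_N+G,v)\to0$ for all $v\in\V$. Then $\gamma\ge\log|\det(\sA|_\V)|+\gamma_\V$.
\end{lemma}
\begin{proof}
Fix $k\ge1$. Since $\nrm{\sA^{-k}}<1$, there is an independent Gaussian vector $G'$ such that $G+G'$ has the law of $\sA^kG$. For $S\in L^2$ put
\[
\Delta(S):=h(S+G\mid O)-h(\sA^{-k}S+G\mid O)=k\log|\det\sA|-I(G';S+G+G'\mid O).
\]
By data processing, $\Delta$ does not decrease when a conditionally independent vector is added to $S$. In particular $\Delta\ge\Delta(0)=0$.

Moreover, $\Delta(S)$ is uniformly continuous with respect to the law of $(S+G,O)$ in total variation. To see this, let $g(G')$ be finitely valued with $\E\nrm{G'-g(G')}^2\le\varepsilon$. Replacing the first argument $G'$ of the mutual information by $g(G')$ changes it by at most $I(G';G+G'\mid g(G'))\le\varepsilon/2$. Mutual information with a variable on a fixed finite alphabet is uniformly continuous in total variation.

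Let $\Theta=\sA^kG_\V$, with $G_\V$ independent and standard Gaussian on $\V$. By the hypothesis and dominated convergence, the distance between the laws of $(S_N+G,O)$ and $(S_N+\Theta+G,O)$ tends to zero. Hence
\[
\liminf_{N\to\infty}\Delta(S_N)=\liminf_{N\to\infty}\Delta(S_N+\Theta)\ge\Delta(S_k+\Theta).
\]
The vector $\sA^{-k}(S_k+\Theta)$ is bounded in $L^2$ uniformly in $k$. Splitting $\R^d=\V^\perp\oplus\V$ and using Lemma~\ref{lem:round}(a), we find, with $c$ independent of $k$,
\[
\Delta(S_k+\Theta)\ge h(\pi_\V(S_k+G)\mid O)+h(\Theta)-c\ge H(\fl{\pi_\V S_k}\mid O)+k\log|\det(\sA|_\V)|-c ,
\]
where $h(\Theta)$ is taken in $\V$.

Finally, $\sA^{-ik}S_N$ contains a copy of $S_{N-ik}$ as a conditionally independent summand. Telescoping gives
\[
h(S_N+G\mid O)\ge h(G)+\sum_{0\le i<\fl{N/k}}\Delta(S_{N-ik}).
\]
By Lemma~\ref{lem:round}(a), $\gamma\ge k^{-1}\liminf_N\Delta(S_N)$. Now let $k\to\infty$.
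\end{proof}

\begin{lemma}\label{lem:model}
There is an $\sA$-invariant subspace $\V$ with $\gamma\ge\log|\det(\sA|_\V)|+q_\V$.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. If $\gamma\ge q$, take $\V=\{0\}$. Otherwise Lemmas~\ref{lem:group} and~\ref{lem:saturate} give an invariant $\V_1\ne\{0\}$ with $\gamma\ge\log|\det(\sA|_{\V_1})|+\gamma_{\V_1}$. The quotient by $\V_1$ satisfies (T). Apply the induction hypothesis to it, and let $\V$ be the preimage of the resulting subspace.
\end{proof}

We can now return to the control problem and prove the main result.

\begin{theorem}[Entropy test]\label{thm:main}
Let the assumptions of Section~\ref{sec:setting} hold, let $V(k)\sim\mathrm N(0,\sigma^2I)$ with $\sigma>0$, and let the disturbance be tame. Then
\begin{equation}\label{eq:main}
\iota(\sigma)=\sup_\Pi\big(\Lambda(\Pi)-q_\sigma(\Pi)\big),
\end{equation}
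where $\Pi$ ranges over the unstable factors. Consequently, the following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] $q_\sigma(\Pi)\ge\Lambda(\Pi)$ for every unstable factor $\Pi$.
\item[\textup{(ii)}] For all $Q,R>0$, one stationary pair is a turnpike for every initial condition.
\item[\textup{(iii)}] For all $Q,R>0$, the average cost $J_N^*/N$ converges for every initial condition.
\end{itemize}
If \textup{(i)} fails, then the properties in \textup{(ii)} and \textup{(iii)} fail for every $R$ and almost every $Q$, and for every $Q$ if $B$ has rank $n$.
\end{theorem}
\begin{proof}
For an $A_u$-invariant subspace $\V$, let $\Pi_\V$ be the corresponding factor and $\Lambda_\V=\log|\det(A_u|_\V)|=\Lambda-\Lambda(\Pi_\V)$. By \eqref{eq:dual}, formula \eqref{eq:main} is equivalent to
\[
\gamma_*:=\lim_{N\to\infty}\tfrac1NH(\fl{T_N}\mid y_N^\perp)=\inf_\V\big(\Lambda_\V+q_\sigma(\Pi_\V)\big).
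\]

For the upper bound, write $T_N=A_u^N\Xi_N$ with $\Xi_N$ bounded in $L^2$. The vector $\pi_\V T_N$ determines $\pi_\V\Xi_N$. Given $\pi_\V T_N$, the vector $T_N$ is therefore a known translate of $A_u^N(\Xi_N-\pi_\V\Xi_N)\in\V$. Lemma~\ref{lem:round}(b), applied in $\V$, gives
\[
H(\fl{T_N}\mid y_N^\perp)\le H(\pi_\V T_N\mid y_N^\perp)+N\Lambda_\V+O(1).
\]
Thus $\gamma_*\le\Lambda_\V+q_\sigma(\Pi_\V)$ for every $\V$.

For the lower bound, let $b\ge n$ be a prime so large that $z\mapsto z^b$ is injective on the spectrum of $A_u$. By Hermite interpolation, $A_u$ is a polynomial in $\sA:=A_u^b$, so the two matrices have the same invariant subspaces. Divide $[0,bN)$ into $N$ blocks of length $b$, numbered $j=0,\dots,N-1$ from the end. Let $\xi_j$ be the copy of $T_b$ formed from the disturbances in block $j$, and let $O_j$ be the parity vector of that block. The pair $(\xi_j,O_j)$ depends only on the noise in its block. These pairs are therefore i.i.d., and $T_{bN}=S_N$. Condition (T) follows from tameness, because conditioning on $O_0$ preserves the null sets of the law of $\xi_0$.

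The observations $O_{[0,N)}$ are functions of $y_{bN}^\perp$. This gives $q_\V\ge b\,q_\sigma(\Pi_\V)$ and
\[
H(\fl{S_N}\mid O)-H(\fl{T_{bN}}\mid y^\perp_{bN})\le I(W;y_{bN}^\perp\mid O_{[0,N)})=I(W;y_{bN}^\perp)-N\,I(W;y_b^\perp).
\]
Divide by $bN$, let $N\to\infty$, and apply Lemma~\ref{lem:model}:
\[
\gamma_*+\kappa(\sigma)-\tfrac1bI(W;y_b^\perp)\ge\gamma/b\ge\inf_\V\big(\Lambda_\V+q_\sigma(\Pi_\V)\big).
\]
Letting $b\to\infty$ and using \eqref{eq:kappa} proves \eqref{eq:main}. So (i) is equivalent to $\iota(\sigma)=0$, and the remaining assertions follow from Theorems~\ref{thm:two}, \ref{thm:baire} and~\ref{thm:threshold}.
\end{proof}

\begin{remark}
If $W(0)$ is standard Gaussian, then $q_\sigma(\Pi)=\infty$ when $\Pi E\ne0$ and $q_\sigma(\Pi)=0$ otherwise. Condition (i) then says that $[\,zI-A\ \ E\,]$ has rank $n$ for all $|z|>1$, which is the Hautus test. If $A$ has no eigenvalue outside the closed unit disc, (i) holds for every disturbance.
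\end{remark}

For scalar disturbances the test takes a simple form.

\begin{corollary}\label{cor:scalar}
Let $W$ be scalar, let $(A,E)$ be controllable, and let $\Lambda>0$.
\begin{itemize}
\item[\textup{(a)}] If the law of $W(0)$ is not purely atomic, then $\sigma_c=0$.
\item[\textup{(b)}] Let $W(0)$ have finite support $\Phi$, and suppose no eigenvalue of $A_u$ is a root of a nonzero polynomial with coefficients in $\Phi-\Phi$. Then
\[
\iota(\sigma)=\max\{0,\ \Lambda+\kappa(\sigma)-H(W(0))\}.
\]
Moreover $\sigma_c>0$, and $\sigma_c<\infty$ if and only if $H(W(0))>\Lambda$.
\end{itemize}
\end{corollary}
\begin{proof}
The complex row space of a nontrivial factor $\Pi$ contains a left eigenvector $u^T$ of $A$ with eigenvalue $a$, $|a|>1$. Controllability gives $u^TE\ne0$. In case (a) it follows that $\Pi EW(0)$ is not purely atomic, so the disturbance is tame and $q_\sigma(\Pi)=\infty$. In case (b), the number $u^TE\sum_ja^{N-1-j}W(j)$ determines $W(0),\dots,W(N-1)$. Hence $q_\sigma(\Pi)=H(W(0))-\kappa(\sigma)$ for every nontrivial factor, and \eqref{eq:main} gives the formula.

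The remaining claims follow from two bounds on $\kappa$. Let $r\ge1$ be minimal with $CF^{r-1}E\neq0$. For $j\ge n$, the residual $Z(j+r)$ is the sum of $CF^{r-1}EW(j)$, a function of earlier disturbances, and independent Gaussian noise proportional to $\sigma$. The chain rule for $I(W;y_N^\perp)$ gives
\begin{equation}\label{eq:klow}
\kappa(\sigma)\ge I\big(W(0);W(0)+c\sigma G\big)
\end{equation}
with $c$ independent of $\sigma$. Thus $\kappa(\sigma)\to H(W(0))$ as $\sigma\to0$, and $\kappa(\sigma)>0$ unless $W(0)$ is constant.

Next, $h^-$ is at most the entropy of a Gaussian vector whose covariance is the linear prediction error of $Z^s$. The log-determinant of this covariance is the mean over the unit circle of the log-determinant of the spectral density \cite{WM}. That density is $M(\sigma^2I+\operatorname{Var}(W(0))\,gg^*)M^*$, where $g(z)=C(zI-A)^{-1}E$ and $M(z)=I-C(zI-F)^{-1}L$. Since $\det M(z)=z^{-n}\det(zI-A)$, Jensen's formula shows that $\log|\det M|$ has mean $\Lambda$. By \eqref{eq:kappa},
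\begin{equation}\label{eq:kup}
\kappa(\sigma)\le\frac1{4\pi}\int_0^{2\pi}\log\Big(1+\frac{\operatorname{Var}(W(0))}{\sigma^2}\nrm{g(e^{it})}^2\Big)\,dt .
\end{equation}
The integrand has at worst logarithmic singularities, so the right side tends to zero as $\sigma\to\infty$.
\end{proof}

\section{Examples}\label{sec:ex}

Consider the scalar plant
\[
X(k+1)=aX(k)+U(k)+W(k),\qquad Y(k)=X(k)+V(k),\qquad a>1,
\]
with $W(k)=\pm1$ equally likely. Here $B$ has rank $n$, so all conclusions hold for every $Q,R>0$. With exact state measurements, \cite{SOFBG} provides a common turnpike for every $a$.

Under output feedback, Corollary~\ref{cor:scalar}(b) gives $\sigma_c=\infty$ for $a\ge2$. Now let $1<a<2$ be a number that is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. This covers all rational and all transcendental $a$. We claim that
\begin{equation}\label{eq:bounds}
\frac1{2(1+a^2)\log\frac1{a-1}}\ \le\ \sigma_c^2\ \le\ \frac4{3(4-a^2)} .
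\end{equation}
The residual is $Z(k+1)=W(k)+V(k+1)-aV(k)$, so \eqref{eq:klow} holds with $c^2=1+a^2$. The Bhattacharyya bound
\[
H(W(0)\mid W(0)+sG)\le\log\big(1+e^{-1/(2s^2)}\big)
\]
with $s=c\sigma$ then gives the left inequality. Evaluating \eqref{eq:kup} gives $\log a+\kappa(\sigma)\le\frac12\log x$, where $x\ge a$ solves $x+a^2/x=1+a^2+\sigma^{-2}$. The condition $x\le4$ gives the right inequality.

For $a=3/2$ we obtain $0.47<\sigma_c<0.88$. At $\sigma=1$ all initial conditions share one turnpike. At $\sigma=0.4$, a known initial state and a Gaussian initial state of arbitrarily small variance have different turnpikes and different long-run optimal costs.

The threshold depends on the arithmetic of $a$. Garsia \cite{Ga} proved that $\lim_NH(T_N)/N<\log a$ if $a\in(1,2)$ is a Pisot number, such as the golden ratio $\phi$. For these poles the test fails at every noise level. So at $\sigma=1$ there is no common turnpike for $a=\phi\approx1.618$, although by \eqref{eq:bounds} there is one for every rational or transcendental $a\in(1,\sqrt{8/3}\,]$, where $\sqrt{8/3}\approx1.633$. If the law of $W(0)$ is mixed with any positive amount of a centered atomless law of finite variance, even a singular one, then $\sigma_c=0$ for all $a$ by Corollary~\ref{cor:scalar}(a).

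Finally, keep $W(k)=\pm1$ and take $n=2$, $B=I$ and $E=C^T=(1,1)^T$. For $A=\operatorname{diag}(3/2,7/5)$, both one-dimensional factors pass the test when $\sigma$ is large, but the full factor always fails because $\det A>2$. For $A=\operatorname{diag}(\phi,11/10)$, the full factor passes when $\sigma$ is large, but the factor belonging to $\phi$ always fails. The test can therefore be reduced neither to single eigenvectors nor to the whole unstable part.

\section{Conclusion and outlook}\label{sec:concl}

For the linear-quadratic problems of Section~\ref{sec:setting}, output feedback leads to two stationary pairs, which are the turnpikes of absolutely continuous and of discrete initial states. With Gaussian sensor noise and a tame disturbance, they coincide for all weights exactly when the hidden entropy of every unstable factor is at least its expansion. When this test fails, for almost every state weight the turnpike reached from an initial density is not an optimal stationary pair, and a generic initial distribution has no stationary turnpike.

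Our convergence statements come without rates, and it is open when the turnpike is exponential. For purely atomic disturbances of infinite entropy, Theorem~\ref{thm:threshold} and formula \eqref{eq:dual} remain valid, but Theorem~\ref{thm:main} does not apply. Theorem~\ref{thm:two} allows arbitrary sensor noise of finite variance, and it would be useful to have the entropy test in that generality, as well as for plants that are only detectable. For model predictive control with output feedback, the results suggest that performance estimates should specify which of the two stationary costs serves as the reference.

\end{document}
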